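# Exact Contraction Domain and Optimal Contraction Factors of the GSOR Method for Augmented Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Jiang and Zheng [J. Comput. Math. 28 (2010), pp. 901–912] gave sufficient conditions for the generalized successive overrelaxation (GSOR) method to be a contraction in a block diagonal energy norm, and left the minimization of the contraction factor unsolved. We work in their setting, where the leading block and the Schur complement preconditioner are symmetric positive definite and the two parameters are constant. We determine the contraction domain exactly, show that the contraction factor has a unique minimizer, and express the minimizer and the minimum through one root of an explicit polynomial. We then study several steps. Let $L$ be the largest eigenvalue of the preconditioned Schur complement, and let $\kappa$ be the ratio of its extreme positive eigenvalues. For fixed $L$, $k\to\infty$ and $k=o(\sqrt\kappa)$, the best $k$-step contraction factor is $1-(\frac32+o(1))L^{1/3}k^{4/3}/\kappa$. For fixed $L$ and $\kappa\to\infty$, the best parameters need $(\frac14+o(1))\sqrt\kappa\ln\kappa$ steps to bring the worst-case relative error permanently below a fixed tolerance $\varepsilon\le e^{-1}$. The parameters that minimize the spectral radius need asymptotically twice as many. All results cover both nonsingular and singular consistent systems.

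*Mathematics subject classification:* 65F10, 65F35, 65F50.

*Key words:* Augmented linear system, GSOR method, Contraction domain, Semi-contraction factor, Optimal parameters.

## 1. Introduction

This paper concerns the augmented linear system

$$
\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix},\tag{1.1}
$$

with $A\in\mathbb R^{m\times m}$ symmetric positive definite, $0\ne B\in\mathbb R^{m\times n}$ and $m\ge n$. We assume that $q$ lies in the range of $B^T$. The system is then solvable, and its solution is unique exactly when $B$ has full column rank.

Such systems arise in mixed finite element methods, constrained optimization and least-squares problems; see the survey [2]. Among the stationary solvers are the SOR-like method of Golub, Wu and Yuan [6] and its two-parameter extension by Bai, Parlett and Wang [1].

**Method 1.1** ([1]) (The GSOR Method). *Choose a symmetric positive definite $Q\in\mathbb R^{n\times n}$, nonzero real numbers $\omega,\tau$, and starting vectors $x^{(0)},y^{(0)}$. For $k=0,1,\dots$, set*

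$$
x^{(k+1)}=(1-\omega)x^{(k)}+\omega A^{-1}(b-By^{(k)}),\qquad
y^{(k+1)}=y^{(k)}+\tau Q^{-1}(B^Tx^{(k+1)}+q).
$$

These assumptions on $A$, $B$, $q$ and $Q$ hold throughout. We write $\ell$ and $L$ for the smallest and the largest positive eigenvalue of $Q^{-1}B^TA^{-1}B$, and put $\kappa=L/\ell$. The asymptotic convergence factor is minimized at

$$
\omega_b=\frac{4\sqrt\kappa}{(\sqrt\kappa+1)^2},\qquad \tau_b=\frac1{\sqrt{\ell L}};\tag{1.2}
$$

see [1], and [13] for the singular case.

The error after finitely many steps is governed by norms of powers of the iteration matrix. For this reason Chen, Jiang and Zheng [3] studied the contraction factor in the norm $(x^TAx+y^TQy)^{1/2}$. They posed the problem of minimizing it over $(\omega,\tau)$, but regarded that problem as intractable in general. Their main result, [3, Theorem 3.1], gives conditions under which an upper bound for the factor is less than one.

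Related questions have been studied for other iterations. For SOR and modified SOR on two-cyclic matrices, norms of the iteration matrix and its powers were computed by Young [12], Kincaid [10], and Golub and de Pillis [5]. Their minimization was studied by Hadjidimos and Neumann [7] and by Hadjidimos and Stratis [8]. Those works require nonsingular diagonal blocks. Zulehner [14] estimated rates of inexact Uzawa methods by symmetrizing the iteration matrix. The heavy-ball method has the same characteristic polynomial as GSOR; its transient growth and iteration counts are analyzed in [4, 9, 11]. We know of no earlier solution of the problem posed in [3].

We obtain the following results.

1. Theorem 3.1 replaces the sufficient conditions of [3] by a necessary and sufficient one, which involves only $L$. The exact domain is never empty, whereas no positive parameters satisfy the conditions of [3] when $L\ge1$.
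2. Theorem 3.2 solves the minimization problem of [3] for all $0<\ell\le L$.
3. Theorem 4.1 finds the best $k$-step factor, with its sharp leading constant, when $L$ is fixed, $k\to\infty$ and $k=o(\sqrt\kappa)$.
4. Theorem 4.2 bounds from both sides the least number of steps needed for a tolerance $\varepsilon\le e^{-1}$, provided that $\ln(1/\varepsilon)+\frac12|\ln\ell|\le\sqrt\kappa/16$. It also measures the loss caused by using (1.2).

The lower bounds hold for each individual system, whatever its interior eigenvalues. The reduction to $2\times2$ blocks and the evaluation of their norms are classical techniques [3, 5, 12]. The key to the minimization is a concavity property in the variables $(1/\omega,1/\tau)$.

Section 2 derives formulas for the factors. Section 3 treats one step, Section 4 treats several steps, and Section 5 gives examples.

## 2. Exact Formulas for the Contraction and Semi-Contraction Factors

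Let $\mathcal H$ be the iteration matrix of Method 1.1, let $G=\operatorname{diag}(A^{1/2},Q^{1/2})$, and put $\tilde B=A^{-1/2}BQ^{-1/2}$ and $a=1-\omega$. Then

$$
G\mathcal HG^{-1}=\begin{pmatrix}aI&-\omega\tilde B\\a\tau\tilde B^T&I-\omega\tau\tilde B^T\tilde B\end{pmatrix}.
$$

Let $r=\operatorname{rank}B$. The positive eigenvalues $\mu_1,\dots,\mu_r$ of $Q^{-1}B^TA^{-1}B$ are the squares of the positive singular values of $\tilde B$. By the singular value decomposition, $G\mathcal HG^{-1}$ is orthogonally similar to $\hat H\oplus I_{n-r}$, where

$$
\hat H=H_{\mu_1}\oplus\dots\oplus H_{\mu_r}\oplus aI_{m-r},\qquad
H_\mu=\begin{pmatrix}a&-\omega\sqrt\mu\\a\tau\sqrt\mu&1-\omega\tau\mu\end{pmatrix}.
$$

Define

$$
C_k(\omega,\tau)=\|\hat H^k\|_2 .
$$

Then $C_1$ is the contraction factor of [3] when $r=n$, and the semi-contraction factor of [3] when $r<n$. The block $I_{n-r}$ corresponds to the null space of the matrix in (1.1). Thus $C_k$ is the worst-case factor by which $k$ steps multiply the distance to the solution set, measured in the above norm. This lets us treat both cases together.

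Write $p=\omega\tau\mu$. The eigenvalues $\lambda_1,\lambda_2$ of $H_\mu$, ordered so that $|\lambda_1|\ge|\lambda_2|$, satisfy

$$
\lambda_1\lambda_2=a,\qquad(1-\lambda_1)+(1-\lambda_2)=\omega+p,\qquad(1-\lambda_1)(1-\lambda_2)=p.\tag{2.1}
$$

Define $h_k=h_k(\mu)$ by

$$
h_0=0,\qquad h_1=1,\qquad h_{k+1}=(1+a-p)h_k-ah_{k-1}.\tag{2.2}
$$

Then $h_k=\sum_{i=0}^{k-1}\lambda_1^i\lambda_2^{k-1-i}$, and the Cayley–Hamilton theorem gives

$$
H_\mu^k=h_kH_\mu-ah_{k-1}I.\tag{2.3}
$$

Finally, put

$$
d(\mu)=\sqrt{\omega^2(1-\tau\mu)^2+\mu(a\tau-\omega)^2},\qquad
\varphi_k(\delta)=\tfrac12\Big(\delta+\sqrt{\delta^2+4a^k}\Big).
$$

The function $\varphi_k$ is strictly increasing on $\{\delta\ge0:\delta^2+4a^k\ge0\}$.

**Lemma 2.1.** *For $\mu>0$ and $k\ge1$,*

$$
\|H_\mu^k\|_2=\varphi_k\big(|h_k(\mu)|\,d(\mu)\big).\tag{2.4}
$$

*If $k=1$ or $|a|\le1$, then $C_k=\max_j\|H_{\mu_j}^k\|_2$. Moreover,*

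$$
C_1=\max\{\|H_\ell\|_2,\|H_L\|_2\}=\varphi_1\big(\max\{d(\ell),d(L)\}\big).\tag{2.5}
$$

*Proof.* For a real $2\times2$ matrix $Y=(y_{ij})$, let

$$
\delta(Y)=\sqrt{(y_{11}-y_{22})^2+(y_{12}+y_{21})^2}=\sqrt{\|Y\|_F^2-2\det Y}.
$$

The sum and the difference of the singular values of $Y$ are, in some order, $\delta(Y)$ and $(\delta(Y)^2+4\det Y)^{1/2}$. Adding a multiple of $I$ does not change $\delta(Y)$, so (2.3) gives $\delta(H_\mu^k)=|h_k|d(\mu)$. Since $\det H_\mu^k=a^k$, we obtain (2.4).

We have $\|H_\mu\|_2\ge|a|$ and $\|H_\mu^k\|_2\ge|a|^{k/2}$. Hence the block $aI_{m-r}$ does not affect $C_k$ when $k=1$ or $|a|\le1$. Formula (2.5) follows because $d(\mu)^2$ is convex in $\mu$. □

For $a\ge0$, formula (2.4) implies

$$
\|H_\mu^k\|_2\le a^{k/2}+|h_k(\mu)|\,d(\mu).\tag{2.6}
$$

## 3. The Contraction Domain and the Optimal Parameters

We first describe all parameters that give a contraction, and then find the best pair among them.

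**Theorem 3.1.** *Let $A$ and $Q$ be symmetric positive definite, and let $B\neq0$ have any rank.*

(a) *For each $k\ge1$, we have $C_k(\omega,\tau)<1$ if and only if $0<\omega<2$ and*

$$
|h_k(\mu_j)|\,d(\mu_j)<1-(1-\omega)^k,\qquad j=1,\dots,r.
$$

(b) *We have $C_1(\omega,\tau)<1$ if and only if*

$$
0<\omega<\frac2{1+L},\qquad
\frac{\omega}{1+\sqrt{2\omega-(1+L)\omega^2}}<\tau<\frac{\omega}{1-\sqrt{2\omega-(1+L)\omega^2}}.\tag{3.1}
$$

*Proof.* Since $C_k\ge|a|^{k/2}$, the condition $|a|<1$ is necessary. Under this condition $\varphi_k(1-a^k)=1$, so (a) follows from Lemma 2.1.

For $k=1$, the inequalities in (a) read $d(\mu_j)<\omega$. Using $a+\omega=1$, we find

$$
d(\mu)^2-\omega^2=\mu\big(\omega^2\tau^2\mu+a^2\tau^2+\omega^2-2\omega\tau\big).
$$

The bracket increases with $\mu$. Hence all the inequalities hold if and only if the one for $\mu=L$ does, that is,

$$
\omega^2\tau^2L+a^2\tau^2+\omega^2<2\omega\tau.\tag{3.2}
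$$

Dividing by $\tau^2$ turns this into

$$
(1-\omega/\tau)^2<2\omega-(1+L)\omega^2 .
$$

The right-hand side is positive exactly when $0<\omega<2/(1+L)$, and it never exceeds $1/(1+L)<1$. Solving for $\tau$ gives (3.1). □

**Remark 3.1.** For positive $\omega,\tau$, each of the three cases of [3, Theorem 3.1] requires

$$
\|W\|_2+|\omega+\tau-\omega\tau|\sqrt L<1,\qquad
W=I-\omega\begin{pmatrix}1&\sqrt L\\\sqrt L&\tau L\end{pmatrix}.\tag{3.3}
$$

The left-hand side is at least $\|H_L\|_2$, so (3.3) implies (3.1). It also makes $I-W$ positive definite, which forces $\tau>1$. The domain (3.1) contains every pair $\tau=\omega\in(0,2/(1+L))$, so it is always strictly larger.

If $L\ge1$, then (3.1) gives $\omega<1$, and $\tau>1$ then gives $\omega+\tau-\omega\tau>1$. Hence (3.3) has no positive solution in this case.

**Remark 3.2.** By (3.2) and $a^2\tau^2+\omega^2\ge2a\omega\tau$, every contractive pair satisfies $\tau L<2$. Since $\tau_bL=\sqrt\kappa$, the pair (1.2) is not contractive when $\kappa\ge4$, however $Q$ is scaled.

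We now minimize $C_1$. Put $S=\ell+L$ and $P=\ell L$, and define the following polynomials in $w$:

$$
u=\frac{S+1+w^2}2,\qquad v=u-w=\frac{S+(1-w)^2}2,
$$

$$
D_0=wv-(1-w)(u-1),\qquad D_1=wv-(1-w)u,\qquad D_2=wv-(1-w)(2u-1).
$$

Expanding gives

$$
D_2=\tfrac12\big[(3w-2)S-w(1-w)(3w-1)\big]=(3w-2)(u-1)-(1-w)^2.\tag{3.4}
$$

On $(\frac23,1]$, the function $w(1-w)\cdot\frac{3w-1}{3w-2}$ decreases strictly from $+\infty$ to $0$. Thus the cubic $D_2$ has exactly one zero $w_0$ in $(\frac23,1)$, and it is positive on $(w_0,1]$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the equation*

$$
w\,v^3D_2=P\,D_0D_1\tag{3.5}
$$

*has exactly one root $w_*$ in $(w_0,1]$. The factor $C_1$ has exactly one minimizer among all nonzero real $\omega,\tau$. With the polynomials evaluated at $w_*$, the minimizer and the minimum are*

$$
\omega_*=\frac1u,\qquad\tau_*=\frac1v,\qquad C_1(\omega_*,\tau_*)=\sqrt{\frac{(u-1)D_0}{uD_1}}.\tag{3.6}
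$$

*Proof.* We show that a root exists and that every root yields the unique minimizer. Uniqueness of the root then follows from $w=1/\omega_*-1/\tau_*$.

*Step 1: existence of a root.* By (3.4), $u>1$ on $[w_0,1]$. Hence $D_0>D_1>D_2\ge0$ on $[w_0,1)$, while all three equal $v=S/2$ at $w=1$. The function $wv^3D_2/(D_0D_1)$ is therefore continuous on $[w_0,1]$, with endpoint values $0$ and $S^2/4\ge P$. So a root exists in $(w_0,1]$, and $w=1$ is a root if and only if $\ell=L$.

In Steps 2–4 we fix a root $w<1$, and write $t=1-w$ and $\zeta=wv$.

*Step 2: the inequality $\ell<\zeta<L$.* We have $u=v+1-t$ and $S=2v-t^2$. These give

$$
D_0D_1=\zeta D_2+t^2u(v-t),\qquad(S-\zeta)\zeta=v^2-t^2uv,
$$

$$
S-\zeta=(1+t)v-t^2,\qquad D_2=(1-3t)v-t+2t^2.
$$

Consequently,

$$
(S-\zeta)D_0D_1-v^2D_2=t^2u\big[(S-\zeta)(v-t)-vD_2\big]=t^3u(2v-t)^2.
$$

This is positive, because $v-t=u-1>0$. Equation (3.5) says that $P=\zeta v^2D_2/(D_0D_1)$. Therefore

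$$
(\zeta-\ell)(\zeta-L)=\zeta^2-S\zeta+P=-\frac{\zeta t^3u(2v-t)^2}{D_0D_1}<0.
$$

Thus $\ell<\zeta<L$, and hence also $\ell<P/\zeta<L$. Choose $c_\ell,c_L>0$ with

$$
c_\ell+c_L=1,\qquad c_\ell\,\ell+c_L\,L=P/\zeta.\tag{3.7}
$$

*Step 3: the value at the candidate pair.* Fix the number $R=(u-1)D_0/(uD_1)$. Since $uD_1-(u-1)D_0=D_2$, we have

$$
1-R=\frac{D_2}{uD_1}>0,\qquad R>\frac{u-1}u>0.\tag{3.8}
$$

For arbitrary nonzero parameters, put $U=1/\omega$ and $V=1/\tau$. Then $H_\mu=M^{-1}N$, where

$$
M=\begin{pmatrix}U&0\\-\sqrt\mu&V\end{pmatrix},\qquad N=\begin{pmatrix}U-1&-\sqrt\mu\\0&V\end{pmatrix}.
$$

Hence $\|H_\mu\|_2^2\le R$ if and only if the matrix

$$
K_\mu(U,V)=RMM^T-NN^T=\begin{pmatrix}T-\mu&\sqrt\mu\,(V-RU)\\\sqrt\mu\,(V-RU)&R\mu-(1-R)V^2\end{pmatrix}
$$

is positive semidefinite, where $T=RU^2-(U-1)^2$. Its determinant is

$$
\det K_\mu=-R(\mu^2-F\mu+J),\qquad F=2U-1-(U-V)^2,\qquad J=\frac{1-R}{R}V^2T.\tag{3.9}
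$$

At $(U,V)=(u,v)$, the identity $uD_0-(u-1)D_1=\zeta$ gives $T=(u-1)\zeta/D_1$. At this point $F=S$, and $J=P$ by (3.5) and (3.8). So $K_\ell(u,v)$ and $K_L(u,v)$ are singular.

It follows that $\sqrt R$ is a singular value of both $H_\ell$ and $H_L$ at the candidate pair. For each of these matrices, the product of the singular values is $(u-1)/u<R$. Thus $\sqrt R$ is the larger one. Both $K_\ell(u,v)$ and $K_L(u,v)$ are therefore positive semidefinite, and $C_1(1/u,1/v)=\sqrt R$ by (2.5).

*Step 4: global optimality.* For $\mu\in\{\ell,L\}$, let $Z_\mu$ be the adjugate of $K_\mu(u,v)$, which is positive semidefinite. Define

$$
\Phi(U,V)=c_\ell\operatorname{tr}\big(Z_\ell K_\ell(U,V)\big)+c_L\operatorname{tr}\big(Z_LK_L(U,V)\big).
$$

This is a quadratic polynomial. Its quadratic part is $-(1-R)(z_{11}U^2+z_{22}V^2)$, where $(z_{ij})=c_\ell Z_\ell+c_LZ_L$. Corresponding diagonal entries of $Z_\ell$ and $Z_L$ are nonnegative, and they differ because $\ell<L$. Hence $z_{11},z_{22}>0$, and $\Phi$ is strictly concave.

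We have $\Phi(u,v)=0$, since both determinants vanish there. Also $\partial_UT=2(u-1)t/D_1$ at this point, so

$$
\nabla F=2(t,w),\qquad\nabla J=P\Big(\frac{2t}{\zeta},\frac2v\Big)=\frac P\zeta\nabla F.
$$

Jacobi's formula for the derivative of a determinant, together with (3.7) and (3.9), gives

$$
\nabla\Phi(u,v)=R\big[(c_\ell\ell+c_LL)\nabla F-\nabla J\big]=0.
$$

Thus $\Phi<0$ at every point other than $(u,v)$. On the other hand, $C_1\le\sqrt R$ makes $K_\ell$ and $K_L$ positive semidefinite, and so implies $\Phi\ge0$. Hence $(1/u,1/v)$ is the unique minimizer.

*Step 5: the root $w=1$.* Here $\ell=L$, and (3.6) reads

$$
\omega_*=\frac1{1+L},\qquad \tau_*=\frac1L,\qquad C_1^2=\frac L{1+L}.
$$

The first row of $H_L$ has squared length $(1-\omega)^2+\omega^2L\ge L/(1+L)$, with equality only at $\omega=1/(1+L)$. The norm of $H_L$ can equal the length of this row only if the two rows are orthogonal. For this $\omega$, orthogonality means $\tau=1/L$. For this pair $H_LH_L^T=\frac L{1+L}I$, which completes the proof. □

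By Step 1 and the uniqueness of the root, $w_*$ can be computed by bisection on $[w_0,1]$.

## 4. Contraction over Several Steps

We use the following necessary condition, which is part of the convergence theory in [1]:

$$
C_k(\omega,\tau)<1\text{ for some }k\quad\Longrightarrow\quad0<\omega<2,\quad\tau>0,\quad\omega\tau L<4.\tag{4.1}
$$

Indeed, both eigenvalues of $H_L$ then lie in the open unit disc. So $|a|<1$, and the characteristic polynomial is positive at $\pm1$. This gives $0<\omega\tau L<2(1+a)$.

The first result covers the range $k=o(\sqrt\kappa)$. There the best possible error reduction grows faster than linearly in $k$, and it is achieved without knowledge of $\ell$.

**Theorem 4.1.** *Fix $L>0$. Consider any sequence of systems as in Theorem 3.1 with this value of $L$, and integers $k$ such that $k\to\infty$ and $k^2/\kappa\to0$. Then*

$$
\inf_{\omega,\tau}C_k(\omega,\tau)=1-\Big(\frac32+o(1)\Big)\frac{L^{1/3}k^{4/3}}\kappa .
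$$

*The same asymptotic formula holds for $C_k$ at*

$$
\omega=2(kL)^{-1/3},\qquad\tau=\frac{4(1-\omega)}{\omega L}.\tag{4.2}
$$

*Proof.* (a) *Lower bound for $C_k$.* Take any pair with $C_k<1$, and let $\mu=\ell$. By (4.1), $|a|<1$ and $0<p<4/\kappa$. All error terms in this part are uniform in the pair.

Put $e_j=1+a+\dots+a^{j-1}\in(0,j]$ and $\bar e=\max_{j\le k}e_j$. Variation of constants in (2.2) gives

$$
h_j=e_j-p\sum_{i=1}^{j-1}e_{j-i}h_i.
$$

Since $pk^2\to0$, it follows that $\max_{j\le k}|h_j-e_j|=o(\bar e)$.

By (2.3) and summation of (2.2), the second row of $H_\ell^k$ is $\big(a\tau\sqrt\ell\,h_k,\ 1-p\sum_{i=1}^kh_i\big)$. Its length is at most $C_k$, so

$$
1-C_k^2\le2p\sum_{i=1}^kh_i-a^2\tau^2\ell h_k^2.\tag{4.3}
$$

Suppose first that $\omega\ge k^{-1/4}$. Then $\bar e\le\max\{1,1/\omega\}\le k^{1/4}$, and (4.3) gives $1-C_k^2=O(k^{5/4}/\kappa)=o(k^{4/3}/\kappa)$.

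Otherwise $a=1-o(1)$ and $\bar e=e_k$. Let $s=\omega\tau e_k=\tau(1-a^k)\le\tau$. By (4.1),

$$
\tau e_k=s/\omega\ge s\tau L/4\ge s^2L/4.
$$

Hence (4.3) yields

$$
1-C_k^2\le\ell\Big[(2+o(1))ks-(1-o(1))\frac{L^2s^4}{16}\Big]\le(3+o(1))\,\ell\,k^{4/3}L^{-2/3}.
$$

Here we used $\max_s(2ks-L^2s^4/16)=3k^{4/3}L^{-2/3}$. Now $\ell L^{-2/3}=L^{1/3}/\kappa$ and $k^{4/3}/\kappa\to0$, so taking square roots gives the lower bound.

(b) *Upper bound for $C_k$.* Take the pair (4.2) with $k$ large. Then

$$
0<\omega<1,\qquad\omega\le\tau=2ak^{1/3}L^{-2/3}\le k\omega^2/2.
$$

Let $\mu\in[\ell,L]$ and $t=\tau\mu$, so that $p=\omega t\le4a$. The trace of $H_\mu$ is at least $1-3a\ge-2\sqrt a$. By (2.1), either both eigenvalues have modulus $\sqrt a$, or $0<\lambda_2<\lambda_1<1$. In the second case $1-\lambda_1\ge p/(\omega+p)$, that is, $\lambda_1\le1/(1+t)$.

If $t\ge\omega/8$, then $|\lambda_1|\le(1+\omega/8)^{-1}$ in both cases. We have $|h_k|\le k|\lambda_1|^{k-1}$ and $d(\mu)=O(k^{1/3})$, while $k\omega$ has order $k^{2/3}$. By (2.6), $\|H_\mu^k\|_2\to0$ uniformly for these $\mu$.

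If $t<\omega/8$, then

$$
(\lambda_1-\lambda_2)^2=(\omega+p)^2-4p\ge\omega^2(1-4t/\omega)\ge\omega^2e^{-8t/\omega}>0,
$$

so we are in the second case. Moreover,

$$
d(\mu)^2\le\omega^2+t\tau\le\omega^2e^{kt/2}.
$$

Since $\lambda_2=a/\lambda_1\ge a\lambda_1$, we also have $\lambda_1^k-\lambda_2^k\le(1-a^k)\lambda_1^k$. Combining these estimates and using $t\ge\tau\ell$, we get

$$
\frac{h_kd(\mu)}{1-a^k}\le(1+t)^{-k}e^{kt/4+4t/\omega}\le\theta,\qquad
\theta:=\exp\Big[-\Big(\frac34-\frac\omega8-\frac4{k\omega}\Big)k\tau\ell\Big]<1.
$$

The function $\varphi_k$ is convex, with $\varphi_k(0)=a^{k/2}\to0$ and $\varphi_k(1-a^k)=1$. Since $k\tau\ell\to0$, formula (2.4) gives

$$
1-\|H_\mu^k\|_2\ge(1-\theta)(1-a^{k/2})=\Big(\frac34-o(1)\Big)k\tau\ell=\Big(\frac32-o(1)\Big)\frac{L^{1/3}k^{4/3}}\kappa.
$$

Lemma 2.1 completes the proof. □

We next ask how many steps are needed for a prescribed accuracy. Since $C_k$ need not be monotone in $k$, define

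$$
N_\varepsilon(\omega,\tau)=\min\{k\ge1:\ C_j(\omega,\tau)\le\varepsilon\text{ for all }j\ge k\},
$$

with $\min\emptyset=\infty$. Part (b) below moves $\omega$ slightly into the region of complex eigenvalues. This device is familiar from the classical SOR theory; cf. [10, 12].

**Theorem 4.2.** *Under the assumptions of Theorem 3.1, let $0<\varepsilon\le e^{-1}$, and put*

$$
\Lambda=\ln\frac1\varepsilon+\frac12|\ln\ell|,\qquad\Gamma=\Lambda+\frac12\ln\kappa.
$$

*Assume that $\Lambda\le\sqrt\kappa/16$.*

(a) *Every pair satisfies $N_\varepsilon(\omega,\tau)\ge\frac12\sqrt\kappa\,(\Lambda-6)$.*

(b) *With $g=1+1/\Lambda$ and $\omega_g=4g\sqrt\kappa/(g\sqrt\kappa+1)^2$,*

$$
N_\varepsilon(\omega_g,\tau_b)\le\tfrac12\sqrt\kappa\,\big(\Lambda+\tfrac12\ln\Lambda+8\big).
$$

(c) *The pair (1.2) satisfies*

$$
\tfrac12\sqrt\kappa\,(\Gamma+\ln\Gamma-2)\le N_\varepsilon(\omega_b,\tau_b)\le\tfrac12\sqrt\kappa\,(\Gamma+\ln\Gamma+4).
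$$

*Proof.* The assumptions give $\Lambda\ge1$ and $\sqrt\kappa\ge16$. Put $E=\max\{\ell^{1/2},\ell^{-1/2}\}$, so that $E/\varepsilon=e^\Lambda$. For a step number $k$, write $X=2k/\sqrt\kappa$. Consecutive values of $X$ differ by at most $1/8$.

(a) Let $k=N_\varepsilon(\omega,\tau)$. If $k>\kappa/32$, then $X>\Lambda$ and we are done. So assume $k\le\kappa/32$. Take $\mu=\ell$, and put $\beta=1-|\lambda_1|$ and $\eta=4/(\kappa\beta)$.

From $|\lambda_1|^k\le\varepsilon\le\frac12$ we get $\beta\ge1/(2k)$, and hence $\eta\le\frac14$. Both numbers $|1-\lambda_i|$ are at least $\beta$, and their product is $p<4/\kappa$. Thus

$$
\beta<2/\sqrt\kappa,\qquad|1-\lambda_i|\le p/\beta<\eta.
$$

By (2.1), $\omega\ge1-|\lambda_1|^2\ge\beta$ and $\omega\le2p/\beta\le\frac12$. So $a\ge\frac12$ and $\tau\ell=p/\omega\ge\beta/2$. It follows that

$$
\max\{\omega\sqrt\ell,\ a\tau\sqrt\ell\}\ge\beta E/4.
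$$

The off-diagonal entries of $H_\ell^j$ are $-\omega\sqrt\ell\,h_j$ and $a\tau\sqrt\ell\,h_j$. Therefore $|h_j|\le4e^{-\Lambda}/\beta$ for all $j\ge k$. The identity $h_{k+i}=\lambda_2^ih_k+\lambda_1^kh_i$ now gives

$$
(1-\beta)^k\sup_{i\ge1}|h_i|\le8e^{-\Lambda}/\beta.\tag{4.4}
$$

Next, evaluate

$$
\sum_{i\ge1}h_is^{i-1}=\frac1{(1-\lambda_1s)(1-\lambda_2s)}
$$

at $s=1-\eta$. Each factor in the denominator has modulus at most $2\eta$, so $\sup_i|h_i|\ge1/(4\eta)=\kappa\beta/16$. With (4.4), this yields

$$
\kappa\beta^2(1-\beta)^k\le128e^{-\Lambda}.
$$

Put $\theta=\beta\sqrt\kappa/2\in[1/(2X),1]$. Since $\ln(1-\beta)\ge-\beta-\beta^2$ and $k\beta^2\le\frac18$, we obtain

$$
\Lambda\le\theta X-2\ln\theta+4.
$$

The right-hand side is convex in $\theta$. It is therefore at most $\max\{X,\frac12+2\ln(2X)\}+4\le X+6$, which proves (a).

(b) We first record facts that hold for every $g\in[1,2]$, with $\omega=\omega_g$ and $\tau=\tau_b$. Let $\rho=(g\sqrt\kappa-1)/(g\sqrt\kappa+1)$. Then

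$$
\rho\ge\tfrac{15}{17},\qquad a=\rho^2,\qquad\rho^k\le e^{-X/g},\qquad\omega\tau\ell/g=(1-\rho)^2,\qquad\omega\tau gL=(1+\rho)^2.
$$

In particular $1\le\omega\tau L\le4$. For $\mu\in[\ell,L]$, both eigenvalues of $H_\mu$ have modulus $\rho$, and

$$
|\lambda_1-\lambda_2|^2=4a-(1+a-p)^2=\omega^2\tau^2\mu L\Big(1-\frac\ell{g\mu}\Big)\Big(g-\frac\mu L\Big).\tag{4.5}
$$

Let $\xi=\sqrt{\mu/L}$. Since $\omega\le4/\sqrt\kappa$, the numbers $\omega$ and $p$ lie in $[0,4\xi]$, while $a\tau\sqrt\mu$ and $\omega\sqrt\mu$ lie in $[0,4\xi E]$. Hence

$$
d(\mu)\le6\xi E.\tag{4.6}
$$

Now let $g=1+1/\Lambda$. Each of the last two factors in (4.5) is at least $1/(2\Lambda)$. One of them is at least $\frac12$, because $\mu\ge2\ell$ or $\mu\le L/2$. Thus $|\lambda_1-\lambda_2|\ge\xi/(2\sqrt\Lambda)$, and so $|h_k|\le4\sqrt\Lambda\,\rho^k/\xi$. By (2.6) and (4.6),

$$
C_k\le25E\sqrt\Lambda\,e^{-X/g}.
$$

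This is at most $\varepsilon$ whenever $X\ge g(\Lambda+\frac12\ln\Lambda+\ln25)$. The last quantity is at most $\Lambda+\frac12\ln\Lambda+7.5$. Rounding $k$ up to an integer proves (b).

(c) Take $g=1$, so that $\omega_g=\omega_b$. Then $|h_k|\le k\rho^{k-1}$, with equality at $\mu=L$, where the eigenvalue is double. The off-diagonal entries of $H_L$ have moduli $(1+\rho)^2\sqrt\ell$ and $\rho^2/\sqrt\ell$. Together with (2.3), (2.6) and (4.6), this gives

$$
k\rho^{k+1}E\le C_k\le7k\rho^{k-1}E.
$$

Since $e^{-X-X/\kappa}\le\rho^k\le e^{-X}$, we obtain

$$
\tfrac{15}{34}Xe^{\Gamma-X-X/\kappa}\le C_k/\varepsilon\le4Xe^{\Gamma-X}.\tag{4.7}
$$

Note that $1+\ln16\le\Gamma\le\sqrt\kappa$. For $X\ge\Gamma+\ln\Gamma+3$, the right-hand side of (4.7) is decreasing and at most $12e^{-3}<1$. This proves the upper bound.

For the lower bound, choose $k$ with $0\le X-(\Gamma+\ln\Gamma-2)\le\frac18$. Then $X\ge0.8\,\Gamma$ and $X/\kappa\le\frac18$. The left-hand side of (4.7) is therefore at least $\frac{15}{34}\cdot0.8\cdot e^{7/4}>1$, so $N_\varepsilon(\omega_b,\tau_b)>k$. □

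**Corollary 4.1.** *Fix $L>0$ and $0<\varepsilon\le e^{-1}$. As $\kappa\to\infty$,*

$$
\min_{\omega,\tau}N_\varepsilon(\omega,\tau)\sim\tfrac14\sqrt\kappa\ln\kappa,\qquad N_\varepsilon(\omega_b,\tau_b)\sim\tfrac12\sqrt\kappa\ln\kappa.
$$

*Proof.* Here $\Lambda=\frac12\ln\kappa+O(1)$ and $\Gamma=\ln\kappa+O(1)$, so Theorem 4.2 applies for large $\kappa$. □

## 5. Numerical Examples

The values below come from evaluating the formulas above. They apply to every system with the stated extreme eigenvalues.

**Example 5.1.** Let $\ell\approx0.3322$ and $L\approx1.6053$ be the roots of $240\mu^2-465\mu+128=0$, so that $S=31/16$ and $P=8/15$. By Remark 3.1, no positive pair satisfies the conditions of [3]. Since $\kappa\approx4.83$, the pair (1.2) is not contractive. Theorem 3.1 gives an interval of contractive values of $\tau$ for every $0<\omega<2/(1+L)\approx0.7677$.

At $w=\frac34$ we have

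$$
u=\tfrac74,\qquad v=1,\qquad D_0=\tfrac9{16},\qquad D_1=\tfrac5{16},\qquad D_2=\tfrac18>0,
$$

and both sides of (3.5) equal $\frac3{32}$. Hence the unique optimal pair is $(\omega_*,\tau_*)=(\frac47,1)$, and the optimal factor is $\sqrt{27/35}\approx0.8783$. As a check, $d(\ell)^2=d(L)^2=16/105$ at this pair, and (2.5) returns the same value.

**Example 5.2.** Let $L=1$, $\ell=10^{-8}$ and $\varepsilon=10^{-6}$. Then $\Lambda\approx23.03$ and $\Gamma\approx32.24$. Theorem 4.2 gives

$$
85\,000<\min_{\omega,\tau}N_\varepsilon(\omega,\tau)\le N_\varepsilon(\omega_g,\tau_b)<163\,000,\qquad N_\varepsilon(\omega_b,\tau_b)>168\,000.
$$

Here $\omega_g$ is about four percent smaller than $\omega_b$. We have not optimized the additive constants in Theorem 4.2.

## References

[1] Z.-Z. Bai, B. N. Parlett and Z.-Q. Wang, On generalized successive overrelaxation methods for augmented linear systems, *Numer. Math.*, 102 (2005), 1–38.

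[2] M. Benzi, G. H. Golub and J. Liesen, Numerical solution of saddle point problems, *Acta Numer.*, 14 (2005), 1–137.

[3] F. Chen, Y.-L. Jiang and B. Zheng, On contraction and semi-contraction factors of GSOR method for augmented linear systems, *J. Comput. Math.*, 28 (2010), 901–912.

[4] M. Danilova, A. Kulakova and B. Polyak, Non-monotone behavior of the heavy ball method, arXiv:1811.00658.

[5] G. H. Golub and J. de Pillis, Toward an effective two-parameter SOR method, in *Iterative Methods for Large Linear Systems*, Academic Press, 1990.

[6] G. H. Golub, X. Wu and J.-Y. Yuan, SOR-like methods for augmented systems, *BIT*, 41 (2001), 71–85.

[7] A. Hadjidimos and M. Neumann, Euclidean norm minimization of the SOR operators, *SIAM J. Matrix Anal. Appl.*, 19 (1998), 191–204.

[8] A. Hadjidimos and P. Stratis, Minimization of the spectral norm of the SOR operator in a mixed case, *Electron. Trans. Numer. Anal.*, 28 (2007), 78–94.

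[9] M. Hagedorn and F. Jarre, Iteration complexity of fixed-step methods by Nesterov and Polyak for convex quadratic functions, arXiv:2211.10234.

[10] D. R. Kincaid, Norms of the successive overrelaxation method, *Math. Comp.*, 26 (1972), 345–357.

[11] H. Mohammadi, S. Samuelson and M. R. Jovanović, Transient growth of accelerated optimization algorithms, arXiv:2103.08017.

[12] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.

[13] B. Zheng, Z.-Z. Bai and X. Yang, On semi-convergence of parameterized Uzawa methods for singular saddle point problems, *Linear Algebra Appl.*, 431 (2009), 808–817.

[14] W. Zulehner, Analysis of iterative methods for saddle point problems: a unified approach, *Math. Comp.*, 71 (2002), 479–505.
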